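# The Price of Multiple Robustness in the Multiplicative Instrumental Variable Model for Data Missing Not-at-Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative instrumental variable (MIV) model identifies the mean of an outcome that is missing not at random. For instruments with more than two levels, Zhang et al. (2025) gave an estimator that is triply robust but inefficient. We study how far both properties can be improved. We assume a bounded outcome, a continuously distributed covariate, a uniformly relevant instrument, and nonresponse probabilities bounded away from zero and one. Robustness must hold uniformly, without smoothness of the unmodeled nuisance functions.

The three robustness models extend to four, and no further combination of the same nuisance functions can be added. We then find the smallest asymptotic variance compatible with robustness and characterize when it exceeds the semiparametric efficiency bound. Whenever it does, no efficient estimator is triply robust. If every response probability is at least $\kappa$, the worst ratio of the two variances is exactly $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. Modeling the conditional means of $J$ well-chosen outcome transformations makes the worst relative excess decay geometrically in $J$. We determine this excess within a factor $J$, which gives its exact rate of decay in terms of elliptic integrals.

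## 1 Introduction

When outcomes are missing at random, analysts seldom have to choose between robustness and efficiency. Augmented inverse probability weighting (Robins et al., 1994) is consistent if either of two working models is correct, and efficient if both are. The same holds in many other semiparametric problems (Robins and Rotnitzky, 2001), including the triply robust instrumental variable (IV) analysis of Wang and Tchetgen Tchetgen (2018).

When outcomes are missing not at random, an instrument for nonresponse can restore identification (Heckman, 1979). Building on Liu et al. (2025) and Lee et al. (2025), Zhang et al. (2025) assume that the instrument and the hidden causes of nonresponse act multiplicatively. They allow general instruments and derive an estimating function that is unbiased in a union of three models. Its outcome-side nuisance functions are all conditional means. They point out that it is inefficient, and describe the obstacle to efficiency as a difficult projection onto the tangent space.

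In this paper, we show that carrying out the projection would not suffice, because efficiency and this form of robustness are in general incompatible. Our main contributions, under the regularity conditions of Section 2, are the following.

1. The five-term remainder of Zhang et al. can be reduced to two terms, which yields a fourth robustness model. A matching lower bound excludes any other combination of the same nuisance functions (Theorems 1 and 2).
2. We find the exact local minimax variance when only conditional means of the outcome are estimated accurately. It is also the least variance of an asymptotically linear estimator that is uniformly triply robust (Theorem 3). It exceeds the efficiency bound if, for example, the instrument produces three distinct nonresponse rates and the outcome has mass strictly between its population and nonrespondent means (Corollary 3).
3. We find the worst-case price of robustness exactly. When $J$ outcome transformations are modeled, we find it within a factor $J$ (Theorem 4).

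The closest work in spirit is Young and Shah (2024). For semiparametric regression models, they show that uniform validity narrows the available estimators to a weighted family, and they optimize within it. General instruments are also studied by Chen et al. (2025), including an MIV extension, and by Dong et al. (2025) under a homogeneity condition. To our knowledge, neither the conflict in the MIV model nor its size has been established before.

Several of our tools are borrowed. The optimal weights are those of a conditional moment model (Chamberlain, 1992), and the remainder has mixed-bias form (Rotnitzky et al., 2021). The lower bounds adapt the mixing argument of Robins and Ritov (1997) and use the structure-agnostic formulation of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). The constant for $J=1$ is of the Kantorovich type familiar from least squares (Bloomfield and Watson, 1975). For $J>1$ we use Zolotarev's rational functions, as in the low-rank approximation of Cauchy kernels (Oseledets, 2007; Beckermann and Townsend, 2017).

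Section 2 sets out the model. Section 3 treats robustness, Section 4 treats efficiency, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

## 2 Multiplicative Selection Model

### 2.1 Notations and Assumptions

We observe $n$ independent copies of $O=(X,Z,R,RY)$, where $R$ indicates response and $X$ is a covariate vector. The instrument $Z$ may be discrete, continuous or multivariate. The target is $\psi=\mathbb E\{h(Y)\}$ for a bounded function $h$. The nonrespondent mean is then $\beta=[\psi-\mathbb E\{Rh(Y)\}]/\mathbb P(R=0)$. The model posits a latent variable $U$ with the following properties.

**Assumption 1.** $Y\perp (Z,R)\mid U,X$.

**Assumption 2.** $U\perp Z\mid X$.

**Assumption 3.** $\mathbb P(R=0\mid Z,U,X)=\exp\{\alpha_z(Z,X)+\alpha_u(U,X)\}<1$, and $\alpha_z(Z,X)$ is nondegenerate given $X$.

Zhang et al. further require $\alpha_z(\cdot,x)$ to be injective. Our results also hold under that requirement.

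Suppressing dependence on $X$, we write:

- $f$ and $g$ for the laws of $Y$ given $X$ and given $(X,R=0)$;
- $\rho$ and $\lambda$ for the laws of $Z$ given $X$ and given $(X,R=0)$;
- $q=\mathbb P(R=0\mid X)$ and $Q=\mathbb P(R=0\mid Z,X)$, so that $q\lambda=Q\rho$.

For a function $k(x,y,z)$, the expressions $f(k)$ and $g(k)$ integrate out $y$, while $\rho(k)$ and $\lambda(k)$ integrate out $z$.

The assumptions give $Y\perp Z\mid X$ and $\mathbb P(R=0\mid X,Y,Z)=e^{\alpha_z}\mathbb E(e^{\alpha_u}\mid X,Y)$. Hence, given $X$, the observed law is

$$
f\otimes\rho-q\,g\otimes\lambda\quad\text{on }\{R=1\},\qquad q\lambda\quad\text{on }\{R=0\}. \tag{1}
$$

Conversely, any $(f,g,\rho,\lambda,q)$ with $\lambda\ne\rho$ and $0<q\,(dg/df)(d\lambda/d\rho)<1$ defines an MIV law, by taking $U=Y$.

We call an MIV law *$\kappa$-regular*, for $\kappa\in(0,1)$, if it satisfies the next condition.

**Assumption 4.** The law of $X$ has no atoms. For some $c>0$, at all values of the arguments,
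$$
c\le\mathbb P(R=0\mid X,Y,Z)\le1-\kappa,\qquad \mathbb V(Q\mid X)\ge c,\qquad \mathbb V\{h(Y)\mid X\}\ge c .
$$

By (1), the variable $Rk+(1-R)g(k)$ has mean $f(k)$ given $(Z,X)$. Its conditional variance is

$$
\mathbb V_f(k)-Q\,\mathbb V_g(k)\ \ge\ \kappa\,\mathbb V_f(k), \tag{2}
$$

where the inequality holds at $\kappa$-regular laws because $Qg\le(1-\kappa)f$.

### 2.2 Outcome Summaries and Weights

Let $H(X,Y)\in\mathbb R^J$ be bounded, with first coordinate $h(Y)$. Its coordinates are the outcome transformations whose conditional means the analyst models. The setting of Zhang et al. is $J=1$. Put

$$
m=f(H),\quad \delta=g(H),\quad \Sigma_f=\mathbb V_f(H),\quad \Sigma_g=\mathbb V_g(H),\quad v=\Sigma_f-Q\Sigma_g .
$$

For $J=1$, $\delta$ is their single-arm Wald ratio. We call $H$ *nondegenerate* if the eigenvalues of $\Sigma_f$ are bounded away from zero.

A bounded function $w(Z,X)\in\mathbb R^J$ is an *admissible weight* for $(\rho,\lambda)$ if

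$$
\rho(w)=\mathbf e:=(1,0,\dots,0)^\top,\qquad \lambda(w)=0 .
$$

Define

$$
V(H)=\mathbb V\{m_1(X)\}+\inf_{w\text{ admissible}}\mathbb E(w^\top v\,w).
$$

At a regular law with nondegenerate $H$, the infimum is attained by $w^*=v^{-1}(c_0+c_1Q)$, where the two constraints determine $c_0(X)$ and $c_1(X)$. This linear system is uniformly positive definite by (2) and Assumption 4. Hence $w^*$ is bounded and uniformly Lipschitz in $Q$.

## 3 Multiple Robustness for General Instrumental Variables

### 3.1 A Quadruply Robust Estimator

Consider the estimating function

$$
\phi(m,\delta,w)=m_1+w^\top\{RH+(1-R)\delta-m\}.
$$

For $J=1$, the uncentered influence function of Zhang et al. for $\psi$ has this form, with $w=1+Q/(q-Q)-\rho\{Q/(q-Q)\}$. The gain below comes from treating $(m,\delta,\rho,\lambda)$ as the nuisance functions.

**Theorem 1.** *Let $\tilde m,\tilde\delta$ be bounded, and let $\tilde w$ be admissible for working laws $(\tilde\rho,\tilde\lambda)$. Under Assumptions 1–3,*

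$$
\mathbb E\,\phi(\tilde m,\tilde\delta,\tilde w)-\psi
=\mathbb E\big[(\tilde m-m)^\top(\tilde\rho-\rho)(\tilde w)\big]-\mathbb E\big[q\,(\tilde\delta-\delta)^\top(\tilde\lambda-\lambda)(\tilde w)\big].
$$

**Corollary 1.** *The estimating function is unbiased if any one of the pairs $(m,\delta)$, $(\rho,\lambda)$, $(\delta,\rho)$ and $(m,\lambda)$ is correct.*

In our notation, the three models of Zhang et al. require correct $(m,\delta,q)$, $(\rho,\lambda,q)$ and $(\delta,\rho)$, respectively. Corollary 1 removes $q$ from the first two and adds a fourth.

The nuisance functions can be fitted in a way that respects this structure. The laws $\rho$ and $\lambda$ involve only observed variables. For $J=1$, let $\epsilon=Rh+(1-R)\tilde\delta-\tilde m$. At the true $m$, the moment $\tilde w\epsilon$ has mean zero given $X$ if $\delta$ or $\lambda$ is correct. At the true $\delta$, the moment $(\tilde w-1)\epsilon$ has mean zero given $X$ if $m$ or $\rho$ is correct.

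Below, $\|\cdot\|$ denotes the $L^2$ norm of the Euclidean length or, for conditional laws, of the total variation norm.

**Corollary 2.** *Suppose the nuisance functions are cross-fitted with a fixed number of folds, and $\hat w$ is admissible for $(\hat\rho,\hat\lambda)$. Suppose $(\hat m,\hat\delta,\hat w)$ is uniformly bounded and $L^2$-consistent for $(m,\delta,w)$, with $w$ admissible, and*
$$\|\hat m-m\|\,\|\hat\rho-\rho\|+\|\hat\delta-\delta\|\,\|\hat\lambda-\lambda\|=o_P(n^{-1/2}).$$
*Then the sample mean of $\phi(\hat m,\hat\delta,\hat w)$ is asymptotically linear for $\psi$, with variance $\mathbb V(m_1)+\mathbb E(w^\top vw)$. This equals $V(H)$ when $w=w^*$.*

### 3.2 Limits of Robustness

For the lower bounds we fix a regular *working law* $P_0$ and reveal it to the statistician. A nuisance function is *correct* at $P$ if it equals that of $P_0$. Let $\mathcal N(r_m,r_\delta,r_\rho,r_\lambda)$ be the set of MIV laws whose $m,\delta,\rho,\lambda$ lie within the respective distances of those of $P_0$. All radii belong to $[0,1]$.

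**Theorem 2.** *Let $P_0$ be regular and $H$ nondegenerate. There is $c_*>0$ such that, for all $r,s\in(0,1]$, all $n$ and every estimator $T$,*

$$
\sup_{P\in\mathcal C\,\cup\,\mathcal N(rs,rs,0,0)}P\{|T-\psi(P)|\ge c_*rs\}\ge\tfrac12 ,
$$

*both for $\mathcal C=\mathcal N(r,0,s,0)$ and for $\mathcal C=\mathcal N(0,r,0,s)$. This remains true if $q$ and the law of $X$ are known.*

A subset of $\{m,\delta,\rho,\lambda,q\}$ containing none of the four pairs must omit both $m$ and $\rho$, or both $\delta$ and $\lambda$. By Theorem 2, no estimator is uniformly consistent both when that subset is correct and when $(\rho,\lambda,q)$ is correct. The list in Corollary 1 is therefore maximal.

The remainder is also optimal. Let $b=r_mr_\rho+r_\delta r_\lambda$. If $n^{-1/2}\le b\le\min(r_m,r_\delta)$, Theorems 1 and 2 show that the minimax error over $\mathcal N(r_m,r_\delta,r_\rho,r_\lambda)$ has exact order $b$.

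## 4 Efficiency Under Multiple Robustness

### 4.1 The Robust Variance Bound

Let $\mathcal M_Z$ be the set of MIV laws at which $(\rho,\lambda,q)$ is correct, and $\mathcal M_Y$ the set at which $(m,\delta,\rho,q)$ is correct. For $J=1$, $\mathcal M_Z$ is the second model of Zhang et al., and $\mathcal M_Y$ is the intersection of their first and third. Let $\mathcal B_\eta$ contain the laws whose observed-data density ratio to $P_0$ is within $\eta$ of one.

We call an estimator sequence $T_n$ *robust at $P_0$* if, for some $\eta>0$,

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{P\in(\mathcal M_Y\cup\mathcal M_Z)\cap\mathcal B_\eta}P\{\sqrt n\,|T_n-\psi(P)|>A\}=0 .
$$

This asks for less than uniform root-$n$ consistency on the union of their three models. Write $\phi^*=\phi(m,\delta,w^*)-\psi$, evaluated at $P_0$.

**Theorem 3.** *Let $P_0$ be regular and $H$ nondegenerate.*

*(a) Let the radii depend on $n$, with $\sqrt n\min(r_m,r_\delta,r_\lambda)\to\infty$ and $\sqrt n(r_mr_\rho+r_\delta r_\lambda)\to0$. For each $\eta>0$, all limit points of*
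$$
\inf_T\ \sup_{P\in\mathcal N(r_m,r_\delta,r_\rho,r_\lambda)\cap\mathcal B_\eta}n\,\mathbb E_P\{T-\psi(P)\}^2
$$
*lie in $[V(H),(1+\eta)V(H)]$.*

*(b) Suppose $T_n$ is robust at $P_0$ and asymptotically linear there, with influence function $\varphi$. Then*
$$\mathbb E\varphi^2=V(H)+\mathbb E(\varphi-\phi^*)^2 .$$
*The sample mean of $\phi(m,\delta,w^*)$, computed with the working functions, is robust and attains $V(H)$.*

Part (a) covers all estimators. It allows $r_\rho=0$, so randomizing the instrument does not remove the bound.

Let $V_{\rm eff}$ be the semiparametric efficiency bound of the MIV model at $P_0$. As usual, it is the least variance of an influence function relative to bounded tilts of the components of the model. An estimator is *efficient* if it is asymptotically linear with the minimizing influence function. Since $\mathcal M_Y$ and $\mathcal M_Z$ are submodels, a tangent-space calculation for their union cannot give a bound above $V_{\rm eff}$. Theorem 3 can.

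**Corollary 3.** *Let $P_0$ be regular and $J=1$. Then $V(h)>V_{\rm eff}$ if and only if both of the following hold on a set of covariate values of positive probability:*

1. *the conditional law of $Q$ is not supported on two points;*
2. *the signed measures $(h-m)f/\Sigma_f$ and $(h-\delta)g/\Sigma_g$ differ.*

*In that case every efficient estimator satisfies, for all $A,\eta>0$,*
$$
\sup_{P\in\mathcal M_Y\cap\mathcal B_\eta}P\{\sqrt n\,|T_n-\psi(P)|>A\}\longrightarrow1 .
$$
*The same conclusion holds for efficient estimators of $\beta$.*

Condition 2 holds whenever $h(Y)$ has conditional mass strictly between $m$ and $\delta$, because the two measures have opposite signs there. It fails if $Y$ is binary or missing at random.

The source of the conflict is as follows. An efficient estimator exploits the fact that the whole outcome distribution of nonrespondents is free of $Z$. This restriction is not preserved when nearby covariate values are pooled. Rapid joint variation of $g$ and $\lambda$ in $X$ can therefore bias the estimator, even though every modeled conditional mean is correct.

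### 4.2 The Worst-Case Price of Robustness

Define
$$
\Pi_J(\kappa)=\sup_{P_0,h}\ \inf_H\ \frac{V(H)}{V_{\rm eff}}-1 .
$$
The supremum is over bounded $h$ and $\kappa$-regular laws. The infimum is over bounded $H\in\mathbb R^J$ with first coordinate $h$.

Let $\mathsf K(y)=\int_0^{\pi/2}(1-y\sin^2t)^{-1/2}dt$, and set

$$
\vartheta=\exp\Big\{-2\pi\frac{\mathsf K(\kappa)}{\mathsf K(1-\kappa)}\Big\},\qquad
\Delta_J=16\,\vartheta^J\prod_{i\ge1}\Big(\frac{1+\vartheta^{2iJ}}{1-\vartheta^{(2i-1)J}}\Big)^8 .
$$

**Theorem 4.** *For every $\kappa\in(0,1)$ and $J\ge1$,*
$$
\Delta_J/J\ \le\ \Pi_J(\kappa)\ \le\ \Delta_J .
$$
*In particular,*
$$
\sup_{P_0,h}\frac{V(h)}{V_{\rm eff}}=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa},\qquad \lim_{J\to\infty}\Pi_J(\kappa)^{1/J}=\vartheta .
$$
*The lower bound needs at most $J+2$ instrument levels and $2J+2$ outcome values.*

No fixed number of outcome transformations gives efficiency at every law. For fixed $\kappa$ and $\epsilon\to0$, the number needed to come within a factor $1+\epsilon$ of the bound at every law is $\{1+o(1)\}\log(1/\epsilon)/\log(1/\vartheta)$. Table 1 evaluates the formula for $\Delta_J$.

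| Smallest response probability $\kappa$ | $J=1$ | $J=2$ | $J=3$ |
|---|---|---|---|
| 0.5 | 0.030 | $5.6\times10^{-5}$ | $1.0\times10^{-7}$ |
| 0.1 | 0.370 | 0.0062 | $1.2\times10^{-4}$ |
| 0.01 | 2.025 | 0.079 | 0.0052 |

*Table 1: The bound $\Delta_J$ on the worst relative excess variance. It is exact for $J=1$.*

## 5 Discussion

The estimator of Zhang et al. can be made quadruply robust, and its variance can be lowered to $V(h)$. An asymptotically linear estimator cannot do better while remaining robust. For a binary outcome, such as HIV status in their application, $V(h)$ is the efficiency bound. In general the excess is at most about 3% if everyone responds with probability at least one half, and it can be arbitrarily large when some subjects rarely respond.

Our least favorable laws oscillate rapidly in $X$. Smoothness assumptions, or a correct model for the whole nonrespondent distribution, may exclude them. The laws giving the lower bound in Theorem 4 have rare instrument levels, so typical losses may be smaller. The best transformations depend on $P_0$, although Theorem 1 holds for any choice. We have not closed the factor $J$ in Theorem 4 for $J\ge2$.

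## Supplementary Material

### A. Proofs of Theorem 1 and Corollaries 1 and 2

By (1), $\mathbb E(RH\mid Z,X)=m-Q\delta$. Hence
$$
\mathbb E\{\phi(\tilde m,\tilde\delta,\tilde w)\mid X\}-m_1=(\tilde m-m)^\top\{\mathbf e-\rho(\tilde w)\}+q(\tilde\delta-\delta)^\top\lambda(\tilde w).
$$
Substituting $\mathbf e=\tilde\rho(\tilde w)$ and $0=\tilde\lambda(\tilde w)$ proves Theorem 1 and Corollary 1.

For Corollary 2, condition on a training fold. The bias is $o_P(n^{-1/2})$ by Theorem 1 and the Cauchy–Schwarz inequality. The estimated function converges in $L^2$, so Chebyshev's inequality makes the empirical process term $o_P(n^{-1/2})$. The variance follows from (2). ∎

### B. Proof of Theorem 2

Let $\{P_\varepsilon\}$ be finitely many MIV laws with a common atomless law of $X$. A *patchwork* is a law with this covariate distribution whose conditional law at each $x$ is that of some $P_\varepsilon$. Every patchwork is an MIV law. Let $\bar P$ and $\bar\psi$ be the averages of the $P_\varepsilon$ and of their targets. The law $\bar P$ need not satisfy the model.

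**Lemma 1.** *For every $n$, every estimator $T$ and every bounded Lipschitz function $\ell$,*
$$\sup_{P\text{ a patchwork}}\mathbb E_P\,\ell\{T-\psi(P)\}\ge\mathbb E_{\bar P}\,\ell(T-\bar\psi).$$

*Proof.* Partition the covariate space into $L$ cells of equal probability. Draw $\varepsilon$ uniformly and independently in each cell. The target of the resulting patchwork has mean $\bar\psi$ and variance $O(1/L)$. Given covariates lying in distinct cells, the data have the same distribution as under $\bar P^n$. The covariates lie in distinct cells with probability at least $1-n^2/L$. Let $L\to\infty$. ∎

Put $\xi=(h-m_1)f$ and $\zeta=\lambda-\rho$. Both have mass zero. By regularity, $\xi$ has bounded density with respect to $f$ and $g$, and $\zeta$ has bounded density with respect to $\rho$ and $\lambda$. Take $\alpha=c'r$ and $\gamma=c's$ with $c'>0$ small. Modify $P_0$ in three ways, leaving unlisted components unchanged:

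- (i) replace $(f,\rho)$ by $(f\pm\alpha\xi,\ \rho\pm\gamma\zeta)$;
- (ii) replace $(g,\lambda)$ by $(g\pm\alpha\xi/q,\ \lambda\mp\gamma\zeta)$;
- (iii) replace $(f,g)$ by $(f-\alpha\gamma\xi,\ g-\alpha\gamma\xi/q)$, giving a law $P'$.

These are MIV laws, and each changes $Q$ by a strictly increasing map. Patchworks of (i) lie in $\mathcal N(r,0,s,0)$, patchworks of (ii) lie in $\mathcal N(0,r,0,s)$, and $P'\in\mathcal N(rs,rs,0,0)$.

After averaging over signs, each modification adds $\alpha\gamma\,\xi\otimes\zeta$ to the respondent measure in (1) and preserves the nonrespondent measure. So in both (i) and (ii), $\bar P$ has the observed law of $P'$. However, $\bar\psi=\psi(P_0)$, whereas $\psi(P')=\bar\psi-d$ with $d=\alpha\gamma\,\mathbb E\{\mathbb V_f(h)\}$.

Choose a Lipschitz $\ell$ with $1\{|x|\ge d/2\}\le\ell(x)\le1\{|x|\ge d/4\}$. Then $\ell(T-\bar\psi)+\ell\{T-\psi(P')\}\ge1$, so one summand has $P'$-mean at least $1/2$. If it is the second, we are done. If it is the first, apply Lemma 1. ∎

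### C. Proof of Theorem 3

Write $w=w^*$ and $V=V(H)$. The function $vw$ is affine in $Q$, and $\rho(vw)=\Sigma_f\mathbf e$. So for a bounded vector $c=c(X)$,

$$
vw=\Sigma_f\mathbf e+(q-Q)c,\qquad \rho(w^\top vw)=\mathbf e^\top\Sigma_f\mathbf e+q\,\mathbf e^\top c. \tag{3}
$$

**The alternatives.** Let $\xi_f=(H-m)f$ and $\xi_g=(H-\delta)g$. Define

$$
\dot g=c^\top\Sigma_g^{-1}\xi_g,\quad \dot f=\mathbf e^\top\xi_f+q\dot g,\quad \dot\lambda=(\delta-m)^\top w\,\lambda,\quad \nu=\xi_f-\Sigma_f\Sigma_g^{-1}\xi_g .
$$

Here $\Sigma_g^{-1}$ is bounded because $dg/df$ is bounded below. All four measures have mass zero and bounded densities. Moreover, $\nu$ integrates every coordinate of $H$ to zero.

For $\varepsilon\in\{-1,1\}^J$ and $\alpha>0$, define $P_{s,t,\varepsilon}$ as follows. Keep $\rho$ and $q$, tilt the law of $X$ by $1+t(m_1-\psi)$, and replace $f,g,\lambda$ by

$$
f+t\dot f,\qquad g+t\dot g+\alpha\,\varepsilon^\top\nu,\qquad \lambda+s\dot\lambda-\frac{s}{\alpha q}\,\varepsilon^\top(w-\mathbf e)\rho .
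$$

If $s,t,\alpha$ and $s/\alpha$ are small, these laws and their patchworks are MIV laws in $\mathcal B_\eta$. They change $Q$ by a strictly increasing map, since $w$ is Lipschitz in $Q$. They lie in $\mathcal M_Y$ when $t=0$ and in $\mathcal M_Z$ when $s=0$.

By (3), $\dot f(h)=\rho(w^\top vw)$. Their common target is therefore
$$\psi_t=\psi+tV+O(t^2).$$

**Their average.** The average $\bar P_{s,t}$ over $\varepsilon$ does not depend on $\alpha$. Given $X$, its nonrespondent measure is $q(\lambda+s\dot\lambda)$, and its respondent measure is

$$
(f+t\dot f)\otimes\rho-q(g+t\dot g)\otimes(\lambda+s\dot\lambda)+s\sum_j\nu_j\otimes(w-\mathbf e)_j\rho .
$$

Thus $d\bar P_{s,t}/dP_0=1+sS_1+tS_2+O(s^2+t^2)$ uniformly, with bounded scores $S_1,S_2$. We claim that

$$
S_1+S_2=\phi^*. \tag{4}
$$

The covariate tilt contributes $m_1-\psi$. For nonrespondents the remaining contribution is $w^\top(\delta-m)$, as required. For respondents, the derivative along $s=t$, divided by $\rho$, is

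$$
\mathbf e^\top\xi_f+(q-Q)c^\top\Sigma_g^{-1}\xi_g-Qw^\top(\delta-m)g+(w-\mathbf e)^\top\nu .
$$

By (3), $(q-Q)c-\Sigma_f(w-\mathbf e)=-Q\Sigma_gw$. The display therefore equals
$$w^\top\{\xi_f-Q\xi_g-Q(\delta-m)g\}=w^\top(H-m)(f-Qg).$$
The respondent measure of $P_0$ is $(f-Qg)\rho$, so (4) follows.

**Part (a).** Fix $u$, and take $s=t=u/\sqrt n$ and $\alpha=(\sqrt n\,r_\lambda)^{-1/2}$. Then $\alpha\to0$ and $s/\alpha=u\alpha r_\lambda$. The functions $m,\delta$ move by $O(n^{-1/2})$ and $\lambda$ moves by $o(r_\lambda)$. So all patchworks eventually belong to the class in the theorem.

The family $\bar P_{t,t}$ is differentiable in quadratic mean. It has information $V$ by (4), and its target $\psi_t$ has derivative $V$. Let $\ell(x)=\min(x^2,A)$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for every sequence $T_n$,
$$
\sup_{I\text{ finite}}\liminf_n\max_{u\in I}\ \mathbb E_{\bar P_{u/\sqrt n,\,u/\sqrt n}}\ell\{\sqrt n(T_n-\psi_{u/\sqrt n})\}\ge\mathbb E\,\ell\{N(0,V)\}.
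$$
Apply Lemma 1 and let $A\to\infty$ to obtain the lower bound.

For the upper bound, use the sample mean of $\phi(m,\delta,w^*)$. Its bias is uniformly $o(n^{-1/2})$ by Theorem 1, and its variance on $\mathcal B_\eta$ is at most $(1+\eta)V/n$.

**Part (b).** Take $\alpha=n^{-1/4}$, and let $(s,t)$ be $(u/\sqrt n,0)$ or $(0,u/\sqrt n)$. By Le Cam's third lemma, $\sqrt n(T_n-\psi_t)$ is asymptotically normal under $\bar P_{s,t}$ with variance $\mathbb E\varphi^2$. Its mean in the two cases is
$$u\,\mathbb E(\varphi S_1)\qquad\text{and}\qquad u\{\mathbb E(\varphi S_2)-V\}.$$

Suppose the first coefficient is nonzero. Apply Lemma 1 with a Lipschitz function between the indicators of $\sqrt n|x|\ge A+1$ and $\sqrt n|x|>A$, and then let $u\to\infty$. For all $A,\eta>0$ this gives

$$
\sup_{P\in\mathcal M_Y\cap\mathcal B_\eta}P\{\sqrt n|T_n-\psi(P)|>A\}\to1. \tag{5}
$$

If the second coefficient is nonzero, the same holds on $\mathcal M_Z$. Robustness therefore forces both to vanish. By (4), $\mathbb E(\varphi\phi^*)=V=\mathbb E\phi^{*2}$, which is the stated identity. Finally, $\phi(m,\delta,w^*)$ is bounded and unbiased on both models, so its sample mean is robust. ∎

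### D. Proof of Corollary 3

At each covariate value, put $\mathcal A(k,k')=\rho\{\mathrm{Cov}_f(k,k')-Q\,\mathrm{Cov}_g(k,k')\}$.

**Lemma 2.** *At a regular law, the influence functions of $\psi$ are exactly the functions $m_1-\psi+Rk+(1-R)g(k)$ with $k$ square integrable and*
$$
f(k)=0,\qquad\rho(k)=h-m_1,\qquad\lambda(k)=0. \tag{6}
$$
*Such a function has variance $\mathbb V(m_1)+\mathbb E\mathcal A(k,k)$.*

*Proof.* Write a mean-zero function as $\varphi=Rk_1+(1-R)k_0$. By (1),
$$\mathbb E(\varphi\mid X)=(f\otimes\rho)(k_1)+q\lambda\{k_0-g(k_1)\}.$$
Small bounded tilts of $q\lambda,\rho,f,g$ and the law of $X$ stay in the model. The function $\varphi$ is an influence function exactly when $\mathbb E_P\varphi$ and $\psi(P)$ have equal derivatives along each tilt.

Varying $q\lambda$ gives $k_0=g(k_1)$. Varying $\rho$ shows that $f(k_1)$ is free of $z$, and varying the law of $X$ identifies it as $m_1-\psi$. Put $k=k_1-m_1+\psi$. Varying $f$ and $g$ shows that $\rho(k)-h$ and $\lambda(k)$ are free of $y$. Integrating these against $f$ gives (6). The steps are reversible, and (2) gives the variance. ∎

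Now let $J=1$. The function $\phi^*$ corresponds to $k^*=w^*(h-m)$. It is efficient if and only if $\mathbb E\mathcal A(k^*,d)=0$ for all $d$ with $f(d)=\rho(d)=\lambda(d)=0$.

Let $w^\perp$ be the residual of $w^*$ after projection on $(1,Q)$ in $L^2(\rho)$. We have $\xi_f-Q\xi_g=\nu+v\xi_g/\Sigma_g$, and $vw^*$ is affine in $Q$. Hence
$$
\mathcal A(k^*,d)=\rho[w^*\{\xi_f(d)-Q\xi_g(d)\}]=\rho\{w^\perp\nu(d)\}.
$$
This vanishes if $w^\perp=0$ or $\nu=0$. Otherwise it is positive for $d=w^\perp\,d\nu/df$.

The requirement $\nu\ne0$ is condition 2. If $Q$ has two support points, then $w^\perp=0$. Conversely, if $w^*$ is affine in $Q$, admissibility makes its slope nonzero. Then the quadratic $vw^*$ agrees with an affine function on the support of $Q$, which must have at most two points. So $w^\perp\neq0$ is condition 1.

Let $\varphi$ be the efficient influence function. The path $\bar P_{0,t}$ lies in the MIV model, so $\mathbb E(\varphi S_2)=V(h)$. Also $\mathbb E(\varphi\phi^*)=V_{\rm eff}$. By (4), $\mathbb E(\varphi S_1)=V_{\rm eff}-V(h)\ne0$, and (5) applies.

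Finally, the influence functions of $\beta$ are $[\varphi-\{Rh+(1-R)\beta-\psi\}]/\mathbb P(R=0)$, with $\varphi$ ranging over those of $\psi$. By (1), $Rh+(1-R)\beta$ is orthogonal to every $Rd+(1-R)g(d)$ with $d$ as above. So if $\hat\beta$ is efficient, then $T_n=n^{-1}\sum_i\{R_ih(Y_i)+(1-R_i)\hat\beta\}$ is efficient. Since $|T_n-\psi|\le|\hat\beta-\beta|+O_P(n^{-1/2})$ uniformly, (5) transfers to $\hat\beta$. ∎

### E. Proof of Theorem 4

#### E.1 Zolotarev's function

**Lemma 3.** *There is a real rational function $\Lambda$, whose numerator has $J$ simple zeros $u_1,\dots,u_J\in(\kappa,1)$ and whose denominator has $J-1$ simple negative zeros, with no other finite zeros or poles, such that:*

1. *$|\Lambda(\gamma)|\le\sqrt{\Delta_J\gamma}$ on $[\kappa,1]$, with equality and alternating signs at points $1=\gamma_0>\dots>\gamma_J=\kappa$;*
2. *$|\Lambda(-a)|\ge\sqrt a$ for $a\ge0$, with equality and alternating signs at points $a_1>\dots>a_J>0$.*

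*Proof.* We use the periods, zeros and poles of the Jacobi functions (Olver et al., 2010, Chapter 22). Let the modulus $\mathsf k=\sqrt{1-\kappa}$ have quarter periods $K,K'$. Choose a modulus $\mathsf l$ whose quarter periods satisfy $L'/L=2JK'/K$. Its nome is $\vartheta^J$, so the product formulas for the modulus give $\Delta_J=\mathsf l^2/(1-\mathsf l^2)$. Put $M=L'/K'=2JL/K$.

The function $\sqrt{\Delta_J}\,\mathrm{dn}(\zeta,\mathsf k)\,\mathrm{cn}(M\zeta,\mathsf l)$ is even and has periods $2K$ and $2iK'$. It is therefore a rational function $\Lambda$ of $\mathrm{dn}^2(\zeta,\mathsf k)$. Its zeros correspond to $\zeta=(2j-1)K/(2J)$ for $1\le j\le J$. Its finite poles correspond to $\zeta=jK/J+iK'$ for $1\le j<J$. At $K+iK'$, the zero of dn cancels a pole of cn.

As $\zeta$ runs over $[0,K]$, $\mathrm{dn}^2$ decreases from $1$ to $\kappa$. There $|\mathrm{cn}(M\zeta,\mathsf l)|\le1$, with value $(-1)^j$ at $\zeta=jK/J$. This proves the first property.

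For $\zeta=x+iK'$ with $0<x<K$, we have $\mathrm{dn}^2=-a$, where $a=\mathrm{cs}^2(x,\mathsf k)$, and
$$\Lambda(-a)=-\sqrt a\;\mathrm{ds}(Mx,\mathsf l)/\sqrt{1-\mathsf l^2}.$$
Now $|\mathrm{ds}|\ge\sqrt{1-\mathsf l^2}$, with equality and alternating signs at the $J$ odd multiples of $L$ in $(0,2JL)$. This proves the second property. ∎

For $J=1$, the two properties force $\Lambda(u)=\pm(u-\sqrt\kappa)/(2\kappa^{1/4})$. Hence $\Delta_1=(1-\sqrt\kappa)^2/(4\sqrt\kappa)$. It remains to prove the two inequalities in Theorem 4.

Write $1/\Lambda(u)=\sum_jb_j/(u-u_j)$ and $\ell_j(\gamma)=b_j\Lambda(\gamma)/(\gamma-u_j)$. Then

$$
\sum_j\ell_j(\gamma)=1,\qquad\sum_j\ell_j(\gamma)\frac{u_j-\gamma}{a+u_j}=\frac{\Lambda(\gamma)}{\Lambda(-a)}. \tag{7}
$$

#### E.2 The upper bound

Fix a covariate value. Let $q_+$ be the essential supremum of $Q$, and put $t=Q/q_+$ and $v_\gamma=1-t+\gamma t$ for $\gamma\in[\kappa,1]$. Let $w_\gamma$ minimize $\rho(v_\gamma w^2)$ over scalar admissible weights, and let $\Phi(\gamma)$ be the minimum. Then $v_\gamma w_\gamma=\Phi(\gamma)+\Psi(\gamma)t$, with $\Phi$ and $\Psi$ continuous.

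**Step 1: $J$ weights serve every $\gamma$.** We show that

$$
\rho\Big[v_\gamma\Big\{\sum_j\ell_j(\gamma)w_{u_j}\Big\}^2\Big]\le(1+\Delta_J)\Phi(\gamma). \tag{8}
$$

Work in $L^2(v_\gamma\rho)$. Let $\mathsf P$ be the orthogonal projection on $\{d:\rho(d)=\rho(td)=0\}$, so that $\mathsf Pw_\gamma=0$. Let $\mathsf T$ be multiplication by $\gamma t/v_\gamma\in[0,1]$. Put $\mathsf C=\mathsf{PTP}$ and $\mathsf D=\mathsf{PT}(1-\mathsf P)$. Since $\mathsf T^2\le\mathsf T$,

$$
\mathsf{DD}^*=\mathsf{PT}^2\mathsf P-\mathsf C^2\le\mathsf C-\mathsf C^2. \tag{9}
$$

With $x_j=u_j/\gamma-1>-1$, optimality of $w_{u_j}$ says $\mathsf P(1+x_j\mathsf T)w_{u_j}=0$. Since $w_{u_j}-w_\gamma$ lies in the range of $\mathsf P$,
$$w_{u_j}=w_\gamma-x_j(1+x_j\mathsf C)^{-1}\mathsf Dw_\gamma .$$
The combination in (8) is therefore $w_\gamma-F(\mathsf C)\mathsf Dw_\gamma$, where $F(y)=\sum_j\ell_j(\gamma)x_j/(1+x_jy)$. The two terms are orthogonal, and (9) gives
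$$\|F(\mathsf C)\mathsf D\|^2\le\max_{0\le y\le1}y(1-y)F(y)^2 .$$
Substituting $y=\gamma/(a+\gamma)$ and using (7),
$$y(1-y)F(y)^2=\frac{a\,\Lambda(\gamma)^2}{\gamma\,\Lambda(-a)^2}\le\Delta_J$$
by Lemma 3. This proves (8).

**Step 2: a lower bound for every influence function.** Put $B=q_+\,dg/df\le1-\kappa$. On mean-zero functions in $L^2(f)$, define $\Gamma k=k-B\{k-g(k)\}$. This operator is self-adjoint, with quadratic form $\mathbb V_f(k)-q_+\mathbb V_g(k)$. Its spectrum lies in $[\kappa,1]$, and
$$\mathcal A(k,k')=\rho\big\{\langle k,(1-t+t\Gamma)k'\rangle_f\big\}.$$

Let $\sigma$ be the spectral measure of $h_c=h-m_1$. Define $k^\dagger(\cdot,z)=w_\Gamma(z)h_c$ by the functional calculus. For any $k$ satisfying (6),
$$
\mathcal A(k^\dagger,k)=\rho\big\{\langle(\Phi(\Gamma)+t\Psi(\Gamma))h_c,k\rangle_f\big\}=\int\Phi\,d\sigma=\mathcal A(k^\dagger,k^\dagger).
$$
The Cauchy–Schwarz inequality and Lemma 2 give $V_{\rm eff}\ge\mathbb V(m_1)+\mathbb E\int\Phi\,d\sigma$.

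**Step 3: the transformations.** Take
$$
H=\big(h,\ \ell_2(\Gamma)h_c,\ \dots,\ \ell_J(\Gamma)h_c\big),\qquad w=\big(w_{u_1},\ w_{u_2}-w_{u_1},\ \dots,\ w_{u_J}-w_{u_1}\big).
$$
Each $\ell_j(\Gamma)h_c$ is a fixed linear combination of $h_c$ and functions $k_a=(\Gamma+a)^{-1}h_c$ with $a>0$. These are measurable in $x$, by the Neumann series. They are uniformly bounded, because
$$k_a=\frac{h_c-B\,g(k_a)}{1+a-B},\qquad\|k_a\|_f\le\|h_c\|_f/\kappa,$$
and $dg/df$ is bounded.

The weight $w$ is admissible, and $w^\top(H-m)=\sum_jw_{u_j}\ell_j(\Gamma)h_c$. Integrating (8) against $\sigma$ gives $\rho(w^\top vw)\le(1+\Delta_J)\int\Phi\,d\sigma$. With Step 2, $V(H)\le(1+\Delta_J)V_{\rm eff}$.

#### E.3 The lower bound

**Step 1: a finite problem.** Let $D$ be the denominator of $\Lambda$. For $0\le i\le J$ and $1\le l\le J$, define

$$
c_i^*=\frac{D(\gamma_i)}{\prod_{i'\ne i}(\gamma_i-\gamma_{i'})},\quad p_i=\frac{|c_i^*|}{\sqrt{\gamma_i}},\quad W_l=\sum_i\frac{|c_i^*|\sqrt{\gamma_i}}{a_l+\gamma_i},\quad\mu_l=\frac1{a_lW_l}.
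$$

The $c_i^*$ alternate in sign. For $\theta\in\mathbb R^J$, put
$$C_\gamma(\theta)=\sum_l\mu_l\{a_l\theta_l^2+\gamma(1-\theta_l)^2\}.$$
Given vectors $\theta^{(0)},\dots,\theta^{(J)}$, write $\theta_l^{(i)}=(\gamma_i+\sqrt{a_l\gamma_i}\,E_{il})/(a_l+\gamma_i)$. Completing the square gives

$$
\sum_ip_iC_{\gamma_i}(\theta^{(i)})=J+\sum_{l}\sum_i\pi_{il}E_{il}^2,\qquad\pi_{il}=\frac{|c_i^*|\sqrt{\gamma_i}}{W_l(a_l+\gamma_i)}, \tag{10}
$$

where $\sum_i\pi_{il}=1$. The unrestricted minimum of (10) is $J$. We claim that (10) is at least $J+\Delta_J$ whenever the vectors $(1,\theta^{(i)})$ are linearly dependent.

Let $c\ne0$ be the coefficients of such a dependence, and put $G_c(a)=\sum_ic_i\gamma_i/(a+\gamma_i)$. Then

$$
G_c(0)=0,\qquad G_c(a_l)=-\sqrt{a_l}\sum_i\frac{c_i\sqrt{\gamma_i}\,E_{il}}{a_l+\gamma_i}. \tag{11}
$$

First consider the particular vectors $\theta_l^{(i)}=\sum_j\ell_j(\gamma_i)u_j/(a_l+u_j)$. Each $D\ell_j$ is a polynomial of degree $J-1$, so its divided difference $\sum_ic_i^*\ell_j(\gamma_i)$ vanishes. Hence $c^*$ is a dependence for these vectors. By (7) and Lemma 3, their errors are
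$$E_{il}=\sqrt{a_l/\gamma_i}\;\Lambda(\gamma_i)/\Lambda(-a_l)=\pm(-1)^{i+l}\sqrt{\Delta_J},$$
with one overall sign. By (11), the numbers $G_{c^*}(a_l)$ alternate in sign and have absolute value $\sqrt{\Delta_Ja_l}\,W_l$.

Now take any dependent vectors. Scale $c$ so that $|c_i|\le|c_i^*|$ for all $i$ and $c_i=c_i^*$ for some $i$. Suppose that $|G_c(a_l)|<|G_{c^*}(a_l)|$ for every $l$. Then $G_{c^*-c}$ alternates strictly in sign at the $a_l$. It has at least $J-1$ positive zeros, and another at $0$. This is impossible, because it is a nonzero sum of at most $J$ simple fractions, with numerator of degree at most $J-1$.

So $|G_c(a_l)|\ge|G_{c^*}(a_l)|$ for some $l$. By (11), $\sum_i\pi_{il}|E_{il}|\ge\sqrt{\Delta_J}$. Jensen's inequality and (10) prove the claim.

**Step 2: the instrument.** Consider the nonnegative quadratic forms $\sum_l\mu_la_l\theta_l^2$ and $\sum_l\mu_l(\theta_0-\theta_l)^2$ in $(\theta_0,\theta)\in\mathbb R^{J+1}$. Their sum is positive definite, so they can be diagonalized simultaneously. In suitable linear coordinates $y_0,\dots,y_J$, the constraint $\theta_0=1$ reads $\sum_z\omega_zy_z=1$, and
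$$C_\gamma=\sum_z(1-t_z+\gamma t_z)y_z^2,\qquad t_z\in[0,1].$$
Where $\omega_z=0$, set $y_z=0$ and drop that coordinate. This changes neither the unrestricted minimum nor the validity of the claim.

Fix $t_*\in(0,1)$ different from all $t_z$, and let $\eta$ be small. Move each $t_z$ by at most $\eta$ so that they are distinct and lie in $(0,1]$. Give level $z$ of the instrument the probability $\rho_z=\eta\omega_z^2/(1-t_z/t_*)^2$, and give an extra level $*$ the remaining probability.

Substitute $y_z=\rho_z(1-t_z/t_*)w(z)/\omega_z$. The constraints $\rho(w)=1$ and $\rho(tw)=0$ then say that $\sum_z\omega_zy_z=1$ and that $w(*)$ is a specific linear function of $y$. Its coefficients stay bounded as $\eta\to0$. Since $y_z^2=\eta\rho_zw(z)^2$ and $C_\gamma\ge\kappa|y|^2$,

$$
\eta\,\rho\{(1-t+\gamma t)w^2\}=\{1+O(\eta)\}\,C_\gamma(\theta), \tag{12}
$$

uniformly over such $w$ and over $\gamma\in[\kappa,1]$.

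**Step 3: the outcome.** Let $Y$ be uniform on $\{0,\dots,J\}\times\{-1,1\}$ and independent of $Z$. Let $X$ be uniform on $[0,1]$ and independent of everything else. Set
$$
\mathbb P\{R=0\mid Y=(i,\pm1),Z=z\}=t_z(1-\gamma_i),\qquad h(i,\pm1)=\pm\sqrt{(J+1)p_i}.
$$
In the nonresponse probability, replace $\gamma_0=1$ by $1-\eta$. This affects only the $O(\eta)$ term in (12). The result is a $\kappa$-regular MIV law, with $Q$ proportional to $t$ and $m_1=0$.

Split any $k$ satisfying (6) into its odd and even parts in the sign of $Y$. These parts are orthogonal for $\mathcal A$, and the odd part still satisfies (6). The odd part has the form $w^{(i)}(z)h(i,\pm1)$, with each $w^{(i)}$ a scalar admissible weight. Its variance is
$$\sum_ip_i\,\rho\big\{(1-t+\gamma_it)(w^{(i)})^2\big\}.$$
Minimizing freely and using (10) and (12) gives $\eta V_{\rm eff}=\{1+O(\eta)\}J$.

Now let $k=w^\top(H-m)$ for any $H\in\mathbb R^J$ and admissible $w$. At each covariate value, the $J+1$ functions $w^{(i)}$ lie in the span of the $J$ coordinates of $w$. They are linearly dependent, and so are the corresponding vectors $(1,\theta^{(i)})$. By Step 1,
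$$\eta V(H)\ge\{1-O(\eta)\}(J+\Delta_J)$$
uniformly in $H$. Letting $\eta\to0$ gives $\Pi_J(\kappa)\ge\Delta_J/J$. ∎
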